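# Learning Risk from Totals in Combinatorial Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a combinatorial bandit with full-bandit feedback, the learner selects a set of independent arms and observes only the sum of their outcomes. Maximizing the expected sum is a linear bandit problem. For objectives that depend on the whole distribution, such as conditional value-at-risk (CVaR) or expected utility, the general guarantees require observing every selected outcome. We study when the sum is enough. For general bounded arms it is not: no learner does substantially better than one that treats the exponentially many actions as unrelated. In contrast, for $N$ Bernoulli arms, fitting the distribution of the sum gives regret $\tilde O(N\sqrt T)$ for every action family and every objective that is Lipschitz in total variation. This rate is optimal up to logarithms. The boundary is sharp: for outcomes in a fixed finite set of integers, CVaR regret $\mathrm{poly}(N)\,T^{1-\Omega(1)}$ is achievable on all action families exactly when the set has at most two elements.

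## 1 Introduction

Many decisions combine several random components and return a single number. A packet crosses many links, and the sender measures its total delay. Linear bandit algorithms optimize the mean of such a total with regret polynomial in the number of components, even when there are exponentially many decisions (Awerbuch & Kleinberg, 2004; Dani et al., 2008).

Often the mean is the wrong objective, because what matters is meeting a deadline or avoiding a bad tail. Such objectives can be learned when every selected component is observed (Chen et al., 2016; Ayyagari & Dukkipati, 2021). Learning nonlinear objectives from full-bandit feedback under mild assumptions has remained open (see Wang et al., 2023). We address the additive case: *for independent arms, does the total suffice to optimize a risk measure with regret $\mathrm{poly}(N)\sqrt T$?*

Our starting point comes from graph structure learning. Manenti et al. (2025) consider latent Bernoulli edges observed through a function of their weighted sums. They show that optimal point predictions can leave the edge probabilities undetermined. Matching the whole output distribution, under an injectivity condition, determines them and yields optimal predictions as well. We develop a quantitative, sequential form of this idea and find where it stops working. Our contributions are the following.

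1. For arms in $[0,1]$ and any family of $M$ actions of size $K$, we prove that the minimax CVaR regret is $\min\{T,\sqrt{MT}\}$, up to factors polynomial in $K$ and $\log T$ [Section 4].
2. We show that three outcomes already make the problem hard. With outcomes in $\{0,1,2\}$, routing on $N$ edges has regret $\Omega(T/\sqrt N)$ up to $T=2^{\Omega(\sqrt N)}$. Any three integers give superpolynomial hardness [Section 4].
3. For two outcomes, we give a distribution-matching algorithm with regret $\tilde O(N\sqrt T)$ and a matching lower bound [Section 5].

The positive result holds even when the individual arms cannot be identified. It also needs no monotonicity or concavity of the objective.

## 2 Related Work

**Nonlinear combinatorial bandits.** Chen et al. (2016) treat expected utilities, and Ayyagari & Dukkipati (2021) treat CVaR, both with semi-bandit feedback. Wang et al. (2023) and Chen et al. (2026) study the maximum in place of the sum. The closest upper bounds to ours are those of Lin et al. (2014) and Chaudhuri & Tewari (2016). They allow linear feedback and a nonlinear function of the mean vector, which covers Bernoulli arms. Their worst-case regret is $\tilde O(T^{2/3})$, and they require the feedback to identify every mean. Agarwal et al. (2021) obtain $\sqrt T$ regret on the family of all $K$-subsets, assuming an ordering of the arms that determines which actions are better.

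**Lower bounds.** Exponential lower bounds are known for dependent arms (Simchowitz et al., 2016) and for adversarial rewards with a non-polynomial link (Han et al., 2021). Our arms are independent and stationary. We use an approximate version of the classical failure of cancellation for convolutions (Feller, 1971, Ch. XV). We also use the standard factorization of generating functions with roots in the left half-plane (see Lebowitz et al., 2016).

**Learning distributions of sums.** Daskalakis et al. (2012) learn a single sum of Bernoulli variables. Diakonikolas et al. (2016) exploit the decay of its Fourier transform, and low-degree expansions of the logarithm of that transform are familiar from this literature. We need to transfer information among exponentially many overlapping sums. Our algorithm follows optimistic maximum likelihood (Liu et al., 2023), and the last step of its analysis is the potential argument for bilinear classes (Du et al., 2021). The new ingredient is Lemma 5.5, which establishes the bilinear structure.

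We know of no earlier result that locates the boundary of learnability for risk measures of an observed sum.

## 3 Problem Formulation

There are $N$ arms and a known family $\mathcal S$ of subsets of $[N]$. In round $t=1,\dots,T$ the learner chooses $S_t\in\mathcal S$ and observes only $Y_t$, generated by

$$
\begin{cases} X^t\sim P_1^*\otimes\dots\otimes P_N^*\\ Y_t=\sum_{i\in S_t}X_i^t .\end{cases}\tag{1}
$$

The vectors $X^t$ are independent, and the laws $P_i^*$ are unknown. Write $P_S^*$ for the law of the total under action $S$. For a known functional $\rho$, the regret is

$$
R_T=\mathbb E\sum_{t=1}^T\Big(\max_{S\in\mathcal S}\rho(P_S^*)-\rho(P^*_{S_t})\Big).
$$

**Objectives.** We write $\mathrm{TV}$ for total variation distance.

**Assumption 3.1.** $|\rho(P)-\rho(Q)|\le L\cdot\mathrm{TV}(P,Q)$ for all possible laws $P,Q$ of a total.

Every expected utility with values in $[0,1]$ satisfies this with $L=1$. Our main example is

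$$
\mathrm{CVaR}_\alpha(P)=\max_\tau\big\{\tau-\alpha^{-1}\mathbb E_P(\tau-Y)_+\big\},\qquad \alpha\in(0,1).\tag{2}
$$

The maximum is attained at any $\alpha$-quantile (Rockafellar & Uryasev, 2002). If all totals lie in an interval of length $R$, the assumption holds with $L=R/\alpha$.

**Two-valued arms.** An important special case is

$$
X_i=o_i+x_iA_i,\qquad A_i\sim\mathrm{Ber}(\theta_i^*),\tag{3}
$$

with known offsets $o_i$, known weights $x_i$ and unknown $\theta^*\in[0,1]^N$. We write $P_S^\theta$ for the law of the total under parameter $\theta$.

**Routing.** The *$(K,n)$-chain* is a graph with $K$ stages in series. Each stage has two parallel routes of $n$ edges. The arms are its $N=2Kn$ edges, and the actions are its $2^K$ end-to-end paths.

Throughout, $c$ and $C$ are positive constants that may change between lines. They are absolute unless a dependence is indicated.

## 4 Limitations of Observing the Total

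In this section $\rho=\mathrm{CVaR}_\alpha$ for a fixed $\alpha\in(0,1)$. We show that overlapping actions may reveal almost nothing about one another.

**Theorem 4.1.** *Let $\mathcal S$ consist of $M\ge2$ sets of size $K$, and let $n\ge C_\alpha(K+\log T)$ be even. For every learner there are independent arms with values in $\{0,\dots,n\}$ for which*

$$
R_T\ge c_\alpha\frac{\min\{T,\sqrt{MT}\}}{\sqrt{nK}}.
$$

*Each of these arms is a sum of $n/2$ independent variables with values in $\{0,1,2\}$.*

The proof is in Appendix A.1. It hides one action whose total has a biased parity, which improves its CVaR. A single arm from outside that action erases the bias, up to an exponentially small error.

**Corollary 4.2.**

*(i) For $\mathcal S$ as above and independent arms in $[0,1]$, the minimax regret divided by $\min\{T,\sqrt{MT}\}$ lies between $c_\alpha K^{-1/2}(K+\log T)^{-3/2}$ and $C_\alpha K\sqrt{\log 2T}$.*

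*(ii) There are arbitrarily large chains on which, for outcomes in $\{0,1,2\}$, the minimax regret is at least $c_\alpha T/\sqrt N$ whenever $T\le 2^{c_\alpha\sqrt N}$.*

For the family of all $K$-subsets, $M=\binom NK$, so the question in Section 1 has a negative answer in general. The obstruction also appears in model (3) with any two distinct positive integer weights.

**Theorem 4.3.** *Fix integers $0<a<b$ and $k\ge1$. There are $n$ and $c>0$, depending on $\alpha,a,b,k$, with the following property. For all large $K$, the edges of the $(K,n)$-chain can be given known weights in $\{a,b\}$ and zero offsets so that, for every $T\le N^k$ and every learner, some $\theta^*$ gives $R_T\ge cT/\sqrt N$.*

Theorem 4.3 is proven in Appendix A.2. The next section gives a condition on the weights that removes the obstruction.

## 5 Matching the Law of the Total: One Fit for Every Objective

Point predictions are insufficient even for Bernoulli arms. The parameters $(1,0)$ and $(\frac12,\frac12)$ give the same expected total but different CVaR. Using only the realized utility also fails. If the actions are the $K$-subsets, the utility is $\mathbb 1\{Y=K\}$ and $\theta^*$ is the indicator of one action, then the utility is zero until that action is found. We therefore fit the whole law of the total.

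In model (3), partition the arms into *classes* $I_1,\dots,I_d$ of equal weight, with distinct weights $w_1,\dots,w_d$.

**Assumption 5.1.** The map $(z_1,\dots,z_d)\mapsto\sum_r w_rz_r$ is injective on $\prod_r\{0,\dots,|I_r|\}$.

When the classes are singletons, this is the injectivity condition of Manenti et al. (2025), which fails only on finitely many hyperplanes. The total then reveals every selected arm. The assumption also holds at the opposite extreme, where all arms have the same nonzero weight and the total is only a count. That case carries the difficulty.

**Theorem 5.2.** *In model (3), under Assumptions 3.1 and 5.1, the algorithm of Section 5.1 produces parameters $\theta_t$ and actions $S_t$ such that, for every $\mathcal S$ and $\theta^*$,*

$$
\mathbb E\sum_{t=1}^T\mathrm{TV}\big(P^{\theta_t}_{S_t},P^*_{S_t}\big)\le CN\sqrt T\log^6(3NT),
\qquad
R_T\le CLN\sqrt T\log^6(3NT).
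$$

The proof is in Appendix A.5. The first inequality says that the predicted laws are accurate, and optimism turns this into the second. The rate cannot be improved beyond logarithms (Appendix A.6).

**Proposition 5.3.** *On the $(K,1)$-chain with Bernoulli arms, $\rho(P)=P(Y\ge1)$ and $T\ge N^2$, the minimax regret is at least $N\sqrt T/256$.*

Combining Sections 4 and 5 gives the dichotomy.

**Corollary 5.4.** *Let $\rho=\mathrm{CVaR}_\alpha$, and let the arms take values in a known finite set $V\subset\mathbb Z$.*

- *If $|V|\le2$, regret $C_{V,\alpha}N^2\sqrt T\log^6(3NT)$ is achievable on every action family.*
- *If $|V|\ge3$, no bound $CN^kT^{1-\gamma}$ with constants $C,k,\gamma>0$ is achievable, even on chains.*

*Proof.* The case $|V|=1$ is trivial. If $|V|=2$, apply Theorem 5.2 with one class and $L\le C_VN/\alpha$. If $|V|\ge3$, then $V\supseteq\{v,v+a,v+b\}$ with $0<a<b$. All paths in a chain have equally many edges, so the offset $v$ does not affect regret. Apply Theorem 4.3 with $T=N^{k'}$ for an integer $k'>(k+\frac12)/\gamma$. ∎

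### 5.1 Optimistic Distribution Matching

Let $\Lambda=\log(3NT)$. Time is divided into blocks of $B=\lceil C_0\Lambda\rceil$ rounds, where $C_0$ is a large absolute constant. One action $S^{(j)}$ is played throughout block $j$.

By Assumption 5.1, $Y_t$ reveals the count $Z_{t,I}=\sum_{i\in S_t\cap I}A_i^t$ for every class $I$. Let $Q^\theta_{S,I}$ and $\varphi^\theta_{S,I}$ be the law and characteristic function of this count under action $S$ and parameter $\theta$. Let $\hat\varphi_{l,I}$ be its empirical characteristic function in block $l$. With $G=NT^2$, define

$$
\Theta_I=\{0,\tfrac1G,\dots,1\}^I,\qquad \beta_I=\log(NT|\Theta_I|),\qquad
\mathcal L_{t,I}(\theta)=-\sum_{s\le t}\log Q^\theta_{S_s,I}(Z_{s,I}).
$$

Before block $j$, at time $t=(j-1)B$, the algorithm retains those $\theta\in\Theta_I$ that satisfy

$$
\mathcal L_{t,I}(\theta)\le\min_{\Theta_I}\mathcal L_{t,I}+2\beta_I
\quad\text{and}\quad
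\big\|\varphi^\theta_{S^{(l)},I}-\hat\varphi_{l,I}\big\|_\infty\le\tfrac18\ \text{ for all }l<j.\tag{4}
$$

If none qualifies, it retains all of $\Theta_I$. It then chooses $(S^{(j)},\theta^{(j)})$ to maximize $\rho(P_S^\theta)$ over $S\in\mathcal S$ and over parameters retained in every class. We set $\theta_t=\theta^{(j)}$ during block $j$.

### 5.2 From Past Actions to New Ones

We must show that a model which fits past actions can seldom be wrong on a new one. For $p\in[0,1]$ and $\omega\in[0,\pi)$, let

$$
h_p(\omega)=\mathrm{Log}(1-p+pe^{\mathrm i\omega}),
$$

where the principal logarithm is used. Let $P,P'$ be the laws of sums of independent Bernoulli variables indexed by $S\subseteq[N]$, with parameters $\theta,\theta'$ and characteristic functions $\varphi,\varphi'$. Put

$$
D=\|\varphi-\varphi'\|_\infty,\qquad \Delta=\sum_{i\in S}(h_{\theta'_i}-h_{\theta_i}),\qquad W=|\varphi|\,\Delta .
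$$

**Lemma 5.5.** *Let $\Lambda\ge1$, $\eta=e^{-\Lambda}$ and $\|W\|=\max_{0\le\omega\le\pi-\eta}|W(\omega)|$. Then:*

*(a) $\mathrm{TV}(P,P')\le C\Lambda^{3/2}(D+\eta)$;*

*(b) $D\le5\|W\|+2N\eta$;*

*(c) if $D\le\frac14$, then $\|W\|\le C\Lambda^2(D+\eta)$.*

The proof is in Appendix A.3. The function $\Delta$ is linear in the indicator of $S$, and Appendix A.4 places it close to a space of dimension $O(\Lambda^2)$. Errors in distribution therefore behave like errors of a linear model in dimension $\tilde O(N)$.

Parts (b) and (c) rest on the fact that $|\varphi|$ and $|\varphi'|$ are non-increasing on $[0,\pi]$. With three outcomes, the modulus can become tiny and then return to one at $\pi$. This is how Theorem 4.1 hides its best action.

### 5.3 Computational Complexity

Each likelihood in (4) takes $O(N^2)$ arithmetic operations. The optimistic step, however, searches over actions and grid points, and we do not claim that it runs in polynomial time. Our results concern the number of observations. The lower bounds hold for learners with unlimited computation.

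## 6 Conclusions

Independent arms make the mean of a total easy to optimize, but in general they give almost no help with its CVaR. For two-valued arms whose class counts can be decoded, fitting the law of the total gives optimal worst-case regret over Lipschitz objectives, up to logarithms. This settles learnability for every finite set of integer outcomes. Efficient implementations, sharp rates for individual action families, and a classification of real-valued outcome sets remain open.

## A Proofs of the Theoretical Results

### A.1 A hidden parity defeats every learner

*Proof of Theorem 4.1.* Identify signed measures on the nonnegative integers with their generating polynomials. The $\ell_1$ norm of the coefficients is submultiplicative. Put

$$
p(z)=\Big(\frac{1+z}2\Big)^n,\qquad q(z)=\Big(\frac{1-z}2\Big)^n.
$$

Then $\|p\|_1=\|q\|_1=1$ and $\|pq\|_1=\|((1-z^2)/4)^n\|_1=2^{-n}$. For $|\lambda|\le1$, the polynomial $p+\lambda q$ is a probability law.

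**Three-valued summands.** Every root of $p+\lambda q$ satisfies $|1+z|\le|1-z|$, so $\mathrm{Re}\,z\le0$. Its monic irreducible real factors therefore have nonnegative coefficients. Pair up the linear factors, normalize each factor to equal $1$ at $z=1$, and pad with constant factors. This gives $n/2$ laws on $\{0,1,2\}$ whose convolution is $p+\lambda q$.

**The gap.** Let $\nu=nK$ and $G_\lambda=p^K+\lambda q^K$. Thus $G_0=\mathrm{Bin}(\nu,\frac12)$ and $G_\lambda(y)=G_0(y)(1+\lambda(-1)^y)$. Let $\tau$ be an integer $\alpha$-quantile of $G_0$. Extracting coefficients gives

$$
\sum_y(\tau-y)_+\,[z^y]q^K=[z^{\tau-1}]\frac{q^K}{(1-z)^2}=(-1)^{\tau-1}g,\qquad g=2^{-\nu}\binom{\nu-2}{\tau-1}.
$$

By Chebyshev's inequality, $|\tau-\nu/2|=O_\alpha(\sqrt\nu)$. The local de Moivre–Laplace theorem then gives $g\ge c_\alpha/\sqrt\nu$ for $n$ large in terms of $\alpha$. Set

$$
\varepsilon=\tfrac18\min\{1,\sqrt{M/T}\},\qquad \lambda=(-1)^\tau\varepsilon .
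$$

Evaluating (2) at $\tau$ yields

$$
\mathrm{CVaR}_\alpha(G_\lambda)\ge\mathrm{CVaR}_\alpha(G_0)+\varepsilon g/\alpha.\tag{5}
$$

**The instances.** For $U\in\mathcal S$, give one arm of $U$ the law $p+\lambda q$. Give the other arms of $U$ the law $p+q$, and all remaining arms the law $p$.

Expand the product for an action $S$. There are at most $2^K$ terms, and each term containing both $p$ and $q$ has norm at most $2^{-n}$. The term in $q^K$ occurs only when $S=U$. Hence, with $\delta=2^{K-n}$,

$$
\mathrm{TV}(P_U^*,G_\lambda)\le\delta,\qquad \mathrm{TV}(P_S^*,G_0)\le\delta\quad(S\ne U).
$$

For $C_\alpha$ large enough, $\delta\le2^{-n/2}/T$ and $\nu\le n^2$. Since $\varepsilon\ge1/(8\sqrt T)$, enlarging $C_\alpha$ ensures $T\delta\le\frac18$ and $4\nu\delta\le\varepsilon g$. CVaR is $(\nu/\alpha)$-Lipschitz here, so by (5) every $S\ne U$ has gap at least $\varepsilon g/(2\alpha)$.

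**Testing.** Let $T_U$ count the plays of $U$. In the environment where every action returns $G_0$, some $U$ has $\mathbb ET_U\le T/M$. Change the law of that action to $G_\lambda$. We have

$$
\mathrm{KL}(G_0\|G_\lambda)=-\tfrac12\log(1-\varepsilon^2)\le\varepsilon^2 .
$$

By the chain rule, the two transcripts have KL divergence at most $T\varepsilon^2/M\le\frac1{64}$. By Pinsker's inequality, their total variation is at most $\frac18$. Passing to the actual instance $U$ adds at most $T\delta\le\frac18$. In that instance, $\mathbb ET_U\le T(\frac12+\frac18+\frac18)$, and so $R_T\ge T\varepsilon g/(8\alpha)$. ∎

*Proof of Corollary 4.2.* For the lower bound in (i), take the smallest admissible $n$ and divide all outcomes by $n$.

For the upper bound, $R_T\le KT$ handles $M>T$. Otherwise, treat the actions as separate arms. Since $\mathbb E(\tau-Y)_+=\int_0^\tau\Pr(Y\le y)\,dy$, the Dvoretzky–Kiefer–Wolfowitz inequality gives CVaR confidence intervals of radius $CK\alpha^{-1}\sqrt{\log(2T)/j}$ after $j$ plays. They hold simultaneously with probability at least $1-1/T$. Play each action once, and then play the largest upper confidence bound. Summing the radii proves the claim.

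For (ii), regard the $2K$ routes of a chain as arms, so that $M=2^K$. For $T\le2^K$ we may take $n=2\lceil C_\alpha K\rceil$. Realize each route by $n/2$ three-valued edges. Then $N=nK$ and $K\ge c_\alpha\sqrt N$. ∎

### A.2 Any two integer weights are hard

We first record an elementary bound. Since

$$
|1-p+pe^{\mathrm i\omega}|^2=1-4p(1-p)\sin^2(\omega/2),
$$

a sum of independent Bernoulli variables with variance $\sigma^2$ has a characteristic function whose modulus is non-increasing on $[0,\pi]$. Moreover,

$$
|\varphi(\omega)|\le e^{-2\sigma^2\sin^2(\omega/2)}\ \text{ for all }\omega,\qquad |\varphi(\omega)|\le e^{-2\sigma^2\omega^2/\pi^2}\ \text{ for }|\omega|\le\pi.\tag{6}
$$

*Proof of Theorem 4.3.* By scaling, assume $\gcd(a,b)=1$. Set $r=2k+8$. Constants in this proof may depend on $\alpha,a,b,k$, but not on $K$.

**Matching moments.** For $p\in(0,1)^r$, let $\kappa(p)\in\mathbb R^r$ list the first $r$ cumulants of $b\sum_i\mathrm{Ber}(p_i)$. The $j$th cumulant of a Bernoulli variable is a polynomial of degree exactly $j$ in its parameter, with no constant term. So $\kappa$ is an invertible linear image of the first $r$ power sums. At a point $p^\circ$ with distinct coordinates, its Jacobian is nonsingular by the Vandermonde formula. The image of $\kappa$ therefore contains a neighborhood of $\kappa(p^\circ)$.

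Let $v$ be the cumulant vector of $a\,\mathrm{Ber}(\frac12)$. For a large enough integer $m$ and every $u\in\{0,\dots,b-1\}$, we can choose $p^u$ with

$$
\kappa(p^u)=\kappa(p^\circ)+\big(v-(au,0,\dots,0)\big)/m .
$$

Each route has $mr$ edges of weight $b$ and $b$ edges of weight $a$, so $n=mr+b$. Define the following laws for the total of a route.

- Under $F$, the weight-$b$ edges carry $m$ copies of $p^\circ$. One weight-$a$ edge has parameter $\frac12$, and the rest have parameter $0$.
- Under $F_u$, the weight-$b$ edges carry $m$ copies of $p^u$. Exactly $u$ weight-$a$ edges have parameter $1$, and the rest have parameter $0$.

These laws share their first $r$ moments, and $F_u$ is supported on $au+b\mathbb Z$. By (6), coprimality and Taylor's theorem, their characteristic functions satisfy

$$
|f(\omega)|\le e^{-c\omega^2}\ \ (|\omega|\le\pi),\qquad |f_u(\omega)|\le e^{-c\omega^2}\ \ (|\omega|\le\pi/b),\qquad |f-f_u|\le C|\omega|^{r+1}.\tag{7}
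$$

**The instances.** Let $\tau$ be an integer $\alpha$-quantile of $F^{*K}$, and choose $u$ with $au\equiv\tau\pmod b$. For a path $U$, give its first route the law $F_u$ and its other routes the law $F_0$. All remaining routes have law $F$.

Call a path *far* if it differs from $U$ in at least $K/4$ stages. By (7), on $[-\pi,\pi]$ the characteristic function of a far path differs from $f^K$ by at most

$$
CK|\omega|^{r+1}e^{-cK\omega^2/4}\le CK^{(1-r)/2}.
$$

The supports have $O(K)$ points. By Fourier inversion, a far path is within $CK^{(3-r)/2}$ of $F^{*K}$ in total variation. Its CVaR is therefore $\mathrm{CVaR}_\alpha(F^{*K})+o(K^{-1/2})$.

Draw $U$ uniformly, and couple the interaction round by round with the one in which every route has law $F$. The latter is independent of $U$. By Hoeffding's inequality, each of its actions fails to be far with probability at most $e^{-K/8}$. So, for $T\le(2nK)^k$ and large $K$, the learner plays only far paths with probability at least

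$$
1-T\big(e^{-K/8}+CK^{(3-r)/2}\big)\ge\tfrac12 .
$$

**The gap.** By (2), it remains to prove

$$
\Gamma:=\mathbb E_{F^{*K}}(\tau-Y)_+-\mathbb E_{P_U^*}(\tau-Y)_+\ge c/\sqrt K .
$$

Let $\psi_0,\psi_1$ be the characteristic functions of $Y-\tau$ under these two laws. The laws have equal means. For integers $y$, Fejér's identity reads $|y|=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{1-\cos y\omega}{1-\cos\omega}\,d\omega$. Hence

$$
\Gamma=\frac1{4\pi}\int_{-\pi/b}^{2\pi-\pi/b}\frac{\mathrm{Re}(\psi_1-\psi_0)}{1-\cos\omega}\,d\omega .
$$

For $|\omega|\le\pi/b$, (7) gives $|\psi_1-\psi_0|\le CK|\omega|^{r+1}e^{-c(K-1)\omega^2}$. This interval contributes $O(K^{1-r/2})$. On the rest of the range, $\psi_0$ is exponentially small in $K$. Since $P_U^*$ is supported on $\tau+b\mathbb Z$, the function $\psi_1$ has period $2\pi/b$. Thus

$$
\Gamma=\frac1{4\pi}\int_{-\pi/b}^{\pi/b}\mathrm{Re}\,\psi_1(\omega)\,\xi(\omega)\,d\omega+o(K^{-1/2}),
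\qquad \xi(\omega)=\sum_{j=1}^{b-1}\frac1{1-\cos(\omega+2\pi j/b)} .
$$

The function $\xi$ is positive and continuous on this interval.

Let $\sigma^2$ be the variance of $F$, and let $z_\alpha$ be the standard normal $\alpha$-quantile. The central limit theorem and the bound on $\psi_1-\psi_0$ give $\psi_1(t/\sqrt K)\to e^{-\mathrm iz_\alpha\sigma t-\sigma^2t^2/2}$. By (7), the modulus is at most $e^{-ct^2}$ on the range of integration. Dominated convergence yields

$$
\sqrt K\,\Gamma\to\frac{\xi(0)}{4\pi}\cdot\frac{\sqrt{2\pi}}{\sigma}\,e^{-z_\alpha^2/2}>0 .
$$

Every far path therefore has gap at least $c/\sqrt K$. Averaging over $U$ completes the proof. ∎

### A.3 Comparing two Bernoulli sums

*Proof of Lemma 5.5.* Let $\mu,\sigma^2$ and $\mu',\sigma'^2$ be the means and variances of $P$ and $P'$. Put $s=\sigma+1$ and $s'=\sigma'+1$. We begin with three facts.

**Size of the logarithm.** Since $|1-p+pe^{\mathrm i\omega}|\ge\cos(\omega/2)$,

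$$
\Big|\frac{d}{d\omega}h_p(\omega)-\mathrm ip\Big|=\frac{p(1-p)|e^{\mathrm i\omega}-1|}{|1-p+pe^{\mathrm i\omega}|}\le2p(1-p)\tan\frac\omega2 .
$$

Integrating and summing over $i\in S$ gives

$$
\Big|\sum_{i\in S}h_{\theta_i}(\omega)-\mathrm i\mu\omega\Big|\le4\sigma^2\log\sec\frac\omega2\le
\begin{cases}\sigma^2\omega^2,&\omega\le1,\\ C\Lambda\sigma^2\omega^2,&\omega\le\pi-\eta.\end{cases}\tag{8}
$$

The same bound holds for $\theta'$.

**No winding.** Suppose $|\varphi(\omega)|\ge2D$ for some $\omega<\pi$. Since $|\varphi|$ is non-increasing, $|e^\Delta-1|\le D/|\varphi|\le\frac12$ on all of $[0,\omega]$. The function $\Delta$ is continuous and vanishes at $0$, so it is the principal logarithm of $e^\Delta$ there. Using $|\mathrm{Log}(1+z)|\le2|z|$ for $|z|\le\frac12$, we obtain

$$
|\varphi(\omega)|\ge2D\ \Longrightarrow\ |W(\omega)|\le2D.\tag{9}
$$

**Comparable scales.** Suppose $D\le\frac14$, and let $\omega_0=1/(2s)$. By (8), $|\varphi(\omega_0)|\ge e^{-1/4}\ge\frac34$. Hence $|\varphi'(\omega_0)|\ge\frac12$, and (6) gives $\sigma'\omega_0\le2$. By (9), $|\Delta(\omega_0)|\le1$. Then (8) gives $|\mu-\mu'|\omega_0\le1+\frac14+4$. Exchanging $P$ and $P'$ for the reverse comparison of scales, we conclude that

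$$
s/5\le s'\le5s,\qquad|\mu-\mu'|\le12s.\tag{10}
$$

**Part (a).** If $D>\frac14$, the claim follows from $\mathrm{TV}\le1$. Otherwise, Bernstein's inequality and (10) show that each law has mass at most $2\eta$ outside $[\mu-27s\Lambda,\mu+27s\Lambda]$.

By (6) and (10), both $|\varphi|$ and $|\varphi'|$ are at most $e^2e^{-s^2\omega^2/(25\pi^2)}$ on $[0,\pi]$. Splitting the inversion integral at $5\pi\sqrt\Lambda/s$ gives

$$
|P(y)-P'(y)|\le\frac1\pi\int_0^\pi|\varphi-\varphi'|\,d\omega\le\frac{C(\sqrt\Lambda\,D+\eta)}s .
$$

Sum this over the $O(s\Lambda)$ integers in the interval.

**Part (b).** Let $\omega_*$ maximize $|\varphi-\varphi'|$ on $[0,\pi-\eta]$, with value $D_*$. Both functions are $N$-Lipschitz, so $D\le D_*+2N\eta$. Put $\zeta=|\varphi'(\omega_*)|$.

If $\zeta\le2|\varphi(\omega_*)|$, then $|e^\Delta-1|\le|\Delta|\max\{1,|e^\Delta|\}$ gives $D_*\le2|W(\omega_*)|$.

Otherwise $D_*\le3\zeta/2$. By continuity, some $\omega<\omega_*$ has $|\varphi(\omega)|=\zeta/2$. By monotonicity, $|\varphi'(\omega)|\ge\zeta$. So $\mathrm{Re}\,\Delta(\omega)\ge\log2$, and $|W(\omega)|\ge\frac\zeta2\log2\ge D_*/5$.

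**Part (c).** By (8) and (10), $|\Delta(\omega)|\le C\Lambda(1+\sigma^2\omega^2)$ on $[0,\pi-\eta]$. Three cases cover this interval.

- If $|\varphi(\omega)|\ge2D$, apply (9).
- If $|\varphi(\omega)|<2D$ and $\sigma\omega\le\pi\sqrt\Lambda$, then $|W(\omega)|\le C\Lambda^2D$.
- If $\sigma\omega>\pi\sqrt\Lambda$, then (6) gives $|\varphi(\omega)|\le\eta\,e^{-\sigma^2\omega^2/\pi^2}$, and so $|W(\omega)|\le C\Lambda\eta$. ∎

### A.4 The logarithms are nearly low-dimensional

**Lemma A.1.** *Let $\Lambda\ge1$ and $\eta=e^{-\Lambda}$. There are $m\le C\Lambda^2$ and maps $\mathbf a:[0,1]\to\mathbb C^m$ and $\mathbf e:[0,\pi-\eta]\to[-1,1]^m$ such that, for all $p$ and $\omega$,*

$$
\|\mathbf a(p)\|^2\le C\Lambda^3,\qquad|h_p(\omega)-\mathbf e(\omega)^\top\mathbf a(p)|\le\eta .
$$

*Proof.* For $0\le k\le\lceil\log_2(\pi/\eta)\rceil$, let $r_k=\pi2^{-k-2}$ and $z_k=\pi-3r_k$. The $O(\Lambda)$ disjoint intervals $[z_k-r_k,z_k+r_k)$ cover $[0,\pi-\eta]$.

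On the complex disc $|\omega-z_k|\le2r_k$, we have $-\pi/4\le\mathrm{Re}\,\omega\le\pi-r_k$ and $|\mathrm{Im}\,\omega|\le\pi/2$. Therefore

$$
\mathrm{Re}\big((1-p)e^{-\mathrm i\omega/2}+pe^{\mathrm i\omega/2}\big)\ge e^{-\pi/4}\cos(\mathrm{Re}\,\omega/2)\ge cr_k .
$$

It follows that $|1-p+pe^{\mathrm i\omega}|\ge cr_k$ on the disc. So $h_p$ extends holomorphically to the disc, with derivative at most $C/r_k$ in modulus, and $|h_p-h_p(z_k)|\le C$ there.

Expand $h_p$ in powers of $(\omega-z_k)/r_k$. The constant term has modulus at most $C\Lambda$. By Cauchy's estimate, the $j$th coefficient has modulus at most $C2^{-j}$ for $j\ge1$. Truncating at degree $O(\Lambda)$ leaves error at most $\eta$ on the $k$th interval. Let $\mathbf e$ list these powers, each multiplied by the indicator of its interval, and let $\mathbf a$ list the coefficients. ∎

### A.5 Distribution matching gives accurate predictions and low regret

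*Proof of Theorem 5.2.* Normalize $L=1$, so that every gap is at most $1$. Let $\eta=e^{-\Lambda}=1/(3NT)$. If $T<B$, both claims follow from $T\le\sqrt{BT}$. So assume $T\ge B$, and let $J=\lceil T/B\rceil\le2T/B$ be the number of blocks.

**Step 1: rounding.** Round $\theta^*$ to the grid. The two interactions can be coupled to agree with probability at least $1-NT/G=1-1/T$. Each $P_S^*$ moves by at most $1/T^2$ in total variation. Both quantities in the theorem therefore change by at most $3$, and we may assume that $\theta^*$ is on the grid.

**Step 2: the retained parameters.** We use the standard likelihood argument (Zhang, 2006). Write $H^2(P,Q)=1-\sum_y\sqrt{P(y)Q(y)}$. For fixed $I$ and $\theta\in\Theta_I$, the process

$$
\exp\Big(\sum_{s\le t}H^2\big(Q^\theta_{S_s,I},Q^{\theta^*}_{S_s,I}\big)-\tfrac12\big(\mathcal L_{t,I}(\theta)-\mathcal L_{t,I}(\theta^*)\big)\Big)
$$

is a nonnegative supermartingale starting at $1$, because $1-H^2\le e^{-H^2}$. By Ville's inequality and a union bound, with probability at least $1-1/T$ we have, for all $t$, $I$ and $\theta$,

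$$
\sum_{s\le t}H^2\big(Q^\theta_{S_s,I},Q^{\theta^*}_{S_s,I}\big)\le\tfrac12\big(\mathcal L_{t,I}(\theta)-\mathcal L_{t,I}(\theta^*)\big)+\beta_I .\tag{11}
$$

Given the past, the observations within a block are i.i.d. All characteristic functions in (4) are $N$-Lipschitz. Apply Hoeffding's inequality on a grid of $O(N)$ frequencies. For large $C_0$, with probability at least $1-1/T$, every complete block $l$ and every class $I$ satisfy

$$
\big\|\hat\varphi_{l,I}-\varphi^{\theta^*}_{S^{(l)},I}\big\|_\infty\le\tfrac18 .\tag{12}
$$

The failure events contribute at most $2$ to either expectation, so assume (11) and (12). Then $\theta^*$ is always retained.

Fix a class $I$. For $l\le j$, let $D_{lj}$ and $W_{lj}$ be the quantities of Lemma 5.5 for the set $S^{(l)}\cap I$, with $\theta=\theta^*$ and $\theta'=\theta^{(j)}$. We have $D^2\le4\,\mathrm{TV}^2\le8H^2$. So (4), (11) and (12) give

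$$
D_{lj}\le\tfrac14\quad(l<j),\qquad\sum_{l<j}D_{lj}^2\le\frac{16\beta_I}B\le C|I| .\tag{13}
$$

**Step 3: bilinear structure.** Let $\omega_l$ maximize $|W_{ll}|$ on $[0,\pi-\eta]$. Using Lemma A.1, define

$$
v_l=\big|\varphi^{\theta^*}_{S^{(l)},I}(\omega_l)\big|\,\Big(\mathbb 1\{i\in S^{(l)}\}\,\mathbf e(\omega_l)\Big)_{i\in I}\in\mathbb R^{m|I|},
$$

$$
u_j=\Big(\mathbf a(\theta_i^{(j)})-\mathbf a(\theta_i^*)\Big)_{i\in I}\in\mathbb C^{m|I|}.
$$

These vectors are used only in the analysis. For $l\le j$ they satisfy

$$
|v_l^\top u_j-W_{lj}(\omega_l)|\le2N\eta\le1/T.\tag{14}
$$

Let $\Sigma_j=\mathrm{Id}+\sum_{l<j}v_lv_l^\top$. Lemma 5.5(c), (13) and (14) give

$$
\bar u_j^\top\Sigma_ju_j=\|u_j\|^2+\sum_{l<j}|v_l^\top u_j|^2\le C\Lambda^4|I| .
$$

Let $E_{j,I}$ be the total variation between $Q^{\theta^{(j)}}_{S^{(j)},I}$ and $Q^{\theta^*}_{S^{(j)},I}$. By Lemma 5.5(a), Lemma 5.5(b) and (14),

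$$
E_{j,I}\le C\Lambda^{3/2}\big(|v_j^\top u_j|+1/T\big).
$$

Cauchy–Schwarz and $E_{j,I}\le1$ now give

$$
E_{j,I}\le C\Lambda^{7/2}\sqrt{|I|}\,\min\big\{1,\|v_j\|_{\Sigma_j^{-1}}\big\}+C\Lambda^{3/2}/T .\tag{15}
$$

**Step 4: summation.** We use the elliptical potential inequality (Abbasi-Yadkori et al., 2011, Lemma 11), which holds for every sequence of vectors. Since $\|v_j\|^2\le m|I|$, it gives

$$
\sum_{j\le J}\min\big\{1,\|v_j\|^2_{\Sigma_j^{-1}}\big\}\le2\log\det\Sigma_{J+1}\le2m|I|\log(1+J)\le C\Lambda^3|I| .
$$

Together with (15) and Cauchy–Schwarz, this yields

$$
B\sum_{j\le J}E_{j,I}\le C\Lambda^5|I|\,B\sqrt J\le C\Lambda^6|I|\sqrt T .
$$

The class counts are independent and determine the total. Hence the total variation between the predicted and true laws of the total in block $j$ is at most $\sum_IE_{j,I}$. Summing over classes proves the first claim.

Since $\theta^*$ is retained, $\max_S\rho(P_S^*)\le\rho(P^{\theta_t}_{S_t})$. By Assumption 3.1, the regret in round $t$ is at most $\mathrm{TV}(P^{\theta_t}_{S_t},P^*_{S_t})$. This proves the second claim. ∎

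### A.6 The rate for two outcomes is optimal

*Proof of Proposition 5.3.* Let $q=1/(4K)$ and $\varepsilon=1/(16\sqrt T)$, so that $\varepsilon\le q$. In each stage, independently, choose a uniformly random *good* edge and give it parameter $q+\varepsilon$. The other edge has parameter $q$. The parameters on any path sum to at most $\frac12$. Since $\rho(P_S^*)=1-\prod_{i\in S}(1-\theta_i^*)$, each wrong edge costs at least $\varepsilon/2$.

Fix a stage and the good edges of all other stages. Consider the reference instance in which both edges of the fixed stage have parameter $q$. Take a path through the good edge $i$ of that stage. Let $P$ and $P'$ be the laws of its total in the reference and actual instances.

Write $\pi_i(y)=\Pr(A_i=1\mid Y=y)$ in the reference instance. There, edge $i$ has the smallest parameter on the path. Swapping its outcome with that of another edge $i'$ shows that $\pi_i(y)\le\pi_{i'}(y)$. These conditional probabilities sum to $y$, so $\pi_i(y)\le y/K$. Also,

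$$
\frac{P'(y)}{P(y)}=1+\frac{\varepsilon(\pi_i(y)-q)}{q(1-q)} .
$$

Since $\mathbb E_P\pi_i(Y)=q$ and $\mathbb E_PY^2\le\frac34$,

$$
\mathrm{KL}(P'\|P)\le\chi^2(P'\|P)\le\frac{\varepsilon^2\,\mathbb E_PY^2}{K^2q^2(1-q)^2}\le32\varepsilon^2 .
$$

Paths that avoid $i$ have the same law in both instances. By the chain rule and Pinsker's inequality, the transcripts differ by at most $\sqrt{16T\varepsilon^2}=\frac14$ in total variation.

The reference instance does not depend on which edge of the fixed stage is good. In that instance the learner therefore picks the wrong edge in $T/2$ rounds on average. In the actual instance it does so in at least $T/4$ rounds on average. Summing over stages gives average regret at least $KT\varepsilon/8=N\sqrt T/256$. ∎
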